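# Three Spanning Trees for All Rooted Minimum-Weight k-Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A company must print its route maps before it learns where its salespeople will start or how many cities each must visit. Each map is to be a spanning tree. How many maps are needed so that everyone can find a nearly optimal route on one of them?

We show that three are enough in every finite metric space. For every root $v$ and every $k$, one of the three trees contains a $k$-vertex subtree through $v$ whose weight is within a constant factor of the optimal rooted $k$-MST. The trees can be found in polynomial time. They may join any two points of the metric, so in a graph their edges stand for shortest paths. We also show that a single spanning tree can be forced to lose a factor of $\Omega(\log n/\log\log n)$ on $n$ points.

**Keywords:** Approximation, k-MST, quota traveling salesman, tree covers.

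## 1 Introduction

**The problem.** A salesperson starts at a point $v$ of a metric space $(V,d)$ and must visit $k$ points. Up to a factor of two, the cost of the trip is $\mathrm{OPT}(v,k)$, the least weight of a tree on $k$ points that includes $v$. This is the rooted $k$-MST problem. It is NP-hard in general, but inside a given spanning tree it is solved by dynamic programming.

Awerbuch, Azar, Blum, and Vempala [AABV98] approached it with a Kruskal-like procedure, Merge-Cluster. The order of its merges depends on neither the root nor the quota, and $k$ only tells it when to stop. This suggests asking whether all the work can be done in advance. Can one spanning tree, or a fixed number of them, contain good answers for all $n^2$ pairs $(v,k)$?

**Existing work.** For a single pair, the $O(\log^2 k)$ ratio of [AABV98] was reduced to a constant by Blum, Ravi, and Vempala [BRV96], to 2 by Garg [Gar05], and recently below 2 [GHJ+26]. For a single root, one nested sequence of trees serves all $k$ within a constant factor [BCC+94, LNRW10]. Other trees that serve many objectives at once [KRY95, GP10, BCF+23] also have a fixed root.

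For all roots, the best bound we can obtain from earlier work comes from sampling random tree embeddings [FRT04]. It gives $O(\log n)$ trees with ratio $O(\log n)$. Preserving distances is too expensive a route to a constant, since a tree cover of constant stretch may need $n^{\Omega(1)}$ trees [BFN22].

**Results of this paper.** Trees on $V$ are trees in the complete graph with weights $d$.

**Theorem 1** *There is a constant $C$ such that, for every finite metric space, one can find in polynomial time three spanning trees with the following property. For every $v$ and every $k\le n$, one of the trees has a $k$-vertex subtree containing $v$ of weight at most $C\cdot\mathrm{OPT}(v,k)$. Each tree weighs at most $C$ times the minimum spanning tree.*

**Theorem 2** *For every $\alpha\ge2$ there is a metric space on $2^{O(\alpha\log\alpha)}$ points in which no single spanning tree contains an $\alpha$-approximate rooted $k$-MST for every $v$ and $k$.*

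The constant $C$ is very large, and we make no attempt to reduce it.

The proof of Theorem 1 has three parts. Section 2 builds a tree that is locally cheap on the prefixes of several given orderings of $V$. Section 3 chooses the orderings. Section 4 uses the freedom of having three trees to bring every root near a good prefix and to meet its quota exactly.

Several ideas are borrowed. Lemma 1 is a discrete relative of Jones's traveling salesman theorem [Jon90] and of corona decompositions [DS91], and its accounting resembles that of light spanners [LS23]. Paths passed down through a hierarchy appear in the light tree covers of [CCL+25]. Choosing separated centers by decreasing value follows [MP03]. Lemma 2 is the usual covering proof of the maximal inequality.

## 2 Trees that follow orderings

Scale the smallest distance to 1. Let $B(x,r)$ be the closed ball, $\mu(A)$ the weight of a minimum spanning tree of $A$, and $T[A]$ the weight of the smallest subtree of $T$ containing $A$. Doubling a tree gives a closed tour, so $\mu(A)$ is at most twice the weight of any tree containing $A$. All hidden constants are absolute.

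Fix 15 orderings of $V$. Put $P=17$, $M=1000$, and $r_i=M^{i-2P}$. A *hierarchy* is a rooted tree with levels $0,\dots,I$ whose leaves are the vertices of $V$, at level 0. A node $a$ of level $i$ has *size* $r(a)=r_i$ and is located at a point of $V$. Its children are located within $2r(a)$ of it, so all its descendants are within $3r(a)$.

For $1\le t\le15$, a level $i\equiv t \pmod P$ is a *$t$-level* and is built as follows. The *leader* of a node of level $i-1$ is the first vertex below it in ordering $t$. Take these nodes in the order of their leaders. If the leader is within $r_i$ of an existing node of level $i$, use that node as the parent. Otherwise create a parent at the leader.

Level 0 counts as a $t$-level for every $t$. Nodes of $t$-levels are *$t$-nodes*, or *net nodes* when $t$ is immaterial. A $t$-node is located at the first vertex below it in ordering $t$, and net nodes of level $i$ are more than $r_i$ apart. The remaining levels are *free*. In this section they are arbitrary, and no constant depends on them.

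**Theorem 3** *Given a hierarchy, one can find in polynomial time a spanning tree $T$ of $V$ such that:*

*(a) Two vertices below a common node $a$ are at distance $O(r(a))$ in $T$.*

*(b) Let $Y$ be a prefix of one of the orderings, let $0<s\le r_I$, and suppose $Z=Y\cap B(z,s)=Y\cap B(z,2s)$. Then $Z$ splits into $O(1+\mu(Z)/s)$ parts $A$, each with $T[A]\le s$.*

### 2.1 Roads

Embed $V$ isometrically in $\ell_\infty^n$. A *road* is a connected set of nodes together with a 1-Lipschitz curve $\gamma$ and a parameter $p(a)$ for each node. We require that $\gamma(p(a))$ be within $4r(a)$ of $a$, and that $|p(a)-p(b)|\le20r(b)$ when $b$ is the parent of $a$. The highest node is the *top*. A single node is a road, and so is any connected subset of a road.

Given a partition into roads, let $w(H)$ be the total size of the tops in a set $H$. Form the *road tree* by taking an interval for each road, with $a$ placed at $p(a)$, and linking each top to its parent $b$ by an edge of length $r(b)$. It has two properties.

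(R1) A connected set $H$ with highest node $E$ is spanned in the road tree with length $O(r(E)+w(H\setminus\{E\}))$. This is because the parameters of a road at or below a node $a$ vary by at most $41r(a)$.

(R2) Vertices $x,y$ at distance $L$ in the road tree have $d(x,y)\le20L$. Indeed, charging the errors $4r(a)$ to the links on the path gives $d(x,y)\le10L+8r_0$.

Call a net node $a$ *close* to a set $Q\subseteq V$ if it is within $r(a)/10$ of $Q$.

**Lemma 1** *Let $G$ be a set of nodes of level at most $j$ that contains the parent of each of its nodes of level less than $j$. Suppose every node of $G$ has a descendant (possibly itself), at most $P$ levels down, that is close to $Q$. Then $G$ can be partitioned into roads in polynomial time with $w(G)=O(r_j+\mu(Q))$. Moreover, call a net node of $G$ inner if it is located in $Q$ and is not a top. Then:*

*(i) every inner node $a$ is within $r(a)/100$ of $\gamma(p(a))$;*

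*(ii) every ball of radius $24r_i$ contains $O(1)$ inner nodes of level $i$.*

We first derive Theorem 3 from the lemma. Below, $K$ is a large constant.

**Algorithm Build-Roads:** Declare the root *fresh*. For each fresh node $D$ do the following.

1. For each $t$, start with $Q_t=\emptyset$ and scan the vertices below $D$ in ordering $t$. Add $x$ to $Q_t$ if $Q'=Q_t\cup\{x\}$ passes two tests.
   - (a) Every $t$-node other than $D$ on the path from $x$ to $D$ is close to $Q'$.
   - (b) $\mu(Q')\le Kr(D)$, and $\mu(Q'\cap B(c,4r_i))\le Kr_i$ for every $c\in V$ and every $t$-level $i$ below $D$.

   Let $Q_D=\bigcup_tQ_t$.
2. Grow the *zone* $F_D$ from $\{D\}$. Whenever a node below $D$ is close to $Q_D$ and has an ancestor in $F_D$ at most $P$ levels up, add it and the nodes in between.
3. Partition $F_D$ by Lemma 1. Then visit its nodes $E$ from the top down. If the tops strictly below $E$ have total size more than $C_1r(E)$, detach the part of $F_D$ at or below $E$ and partition it again by Lemma 1, with $Q=Q_D\cap B(E,4r(E))$.
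4. Declare fresh every node outside $F_D$ whose parent is in $F_D$.

The first vertex of each scan is accepted, and by test (a) the zone contains the path from every accepted vertex to $D$. So Lemma 1 applies in Step 3. Test (b) gives $\mu(Q_D\cap B(E,4r(E)))=O(r(E))$. We may therefore choose the constant $C_1$ so that the new partition always has tops of total size at most $C_1r(E)$. A replacement then lowers the totals at the ancestors of $E$. Hence at the end:

(R3) For every $E\in F_D$, the tops of $F_D$ strictly below $E$ have total size $O(r(E))$.

To turn the resulting road tree into a spanning tree we use a theorem of Gupta [Gup01].

**Fact 1** *Given a weighted tree and a subset $V$ of its vertices, one can find in polynomial time a weighted tree on $V$ whose distances are between 1 and 8 times the original ones.*

Apply this and reweight the edges by $d$, obtaining $T$. By (R2), distances in $T$ are at most 160 times those in the road tree. Comparing tours, $T[A]$ is at most a constant times the length needed to span $A$ in the road tree.

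**Proof of Theorem 3.** Part (a) follows from (R1). For (b), let $Y$ be a prefix of ordering $t$. We may assume $|Z|\ge2$. Let $j$ be the highest $t$-level with $6r_j\le s$, so that $r_j=\Theta(s)$.

Let $G$ be the set of nodes of level at most $j$ with a vertex of $Z$ below them. Every vertex of $Y$ below such a node lies in $B(z,2s)$, and hence in $Z$. In particular, the $t$-nodes of $G$ are located in $Z$. Apply Lemma 1 to $G$ and $Z$, and call the resulting roads *reference roads*. In this proof $w$ and "inner" refer to these roads.

A *base* is a node of $G$ that is fresh or has level $j$. We claim that the bases have total size $O(w(G))=O(s+\mu(Z))$. Given this, group $Z$ by ancestors of level $j$. There are $O(1+\mu(Z)/s)$ groups, and by (R1) and (R3) their subtrees in $T$ have total weight $O(s+\mu(Z))$. Cutting their tours into pieces of length $s$ proves (b).

*Exits.* Fix a base $D$. Let $F$ be the zone containing it, and let $Q$ be the set from which that zone was grown. Consider each fresh node of $G$ below $D$ whose parent is in $F$. Choose a $t$-node of $G$ that is this node or a descendant fewer than $P$ levels down, and call it an *exit*. No exit is an ancestor of another. It suffices to bound the total size of the exits over all bases.

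By Step 2, an exit $a$ is not close to $Q$. It has an ancestor in $F$ at most $P$ levels up, and that ancestor has a close descendant. Thus
$$r(a)/10<d(a,Q)\le7M^Pr(a).$$
So an exit more than $P$ levels lower than $a$ is at distance at least $0.09r(a)$ from $a$. It follows that the balls of radius $r(a)/50$ about the exits are disjoint within each residue class of levels modulo $P+1$.

We deduce the following.

(∗) For any $E\in G$ at or below $D$, the exits at or below $E$ on the reference road of $E$ have total size $O(r(E))$.

This is clear if $E$ is an exit. Otherwise these exits are inner. By Lemma 1(i), a piece of $\gamma$ of length $41r(E)$ passes within $r(a)/100$ of each of them. If a residue class contains two or more, the piece spends length at least $r(a)/100$ in each of their balls. This proves (∗).

Using (∗), charge the exits on each reference road other than that of $D$ to the top of that road. This top, or one of its $P$ nearest ancestors, is a node of $F$ at or below $D$. So each top is charged by at most $P+1$ bases. If $D$ has level $j$, it is itself a reference top and pays for the exits on its own road. It remains to treat the exits on the reference road of a fresh base $D$ of level less than $j$.

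*Witnesses.* Let $a$ be such an exit. Among the $t$-nodes other than $D$ on the path from $a$ to $D$, let $a_0$ be the highest that was not close to $Q_t$ just after its location was scanned. There is one, since $a$ qualifies. Its location $x_0$ was rejected.

This vertex passed test (a). The $t$-nodes on its path up to $a_0$ are located at $x_0$, and the higher ones were already close. So $x_0$ failed test (b) in some ball $B(c,4r_i)$ containing it. For the first inequality of (b), take $c$ and $i$ to be the location and level of $D$.

Let $U$ be the set of previously accepted vertices in this ball. They precede $x_0$, so $U\subseteq Z$, and $\mu(U)>(K-8)r_i$. Also $8r_i\ge d(x_0,U)>r(a_0)/10$, so $i$ is at least the level of $a_0$. Hence $a$ lies in $B(c,7r_i)$, which we call its *witness*.

Let $H$ consist of the vertices of $U$ and their ancestors up to level $i$, excluding $D$. Then $H\subseteq F\cap G$, and $H$ lies in the witness. If $i$ is below the level of $D$, then by Lemma 1(ii) all but $O(1)$ nodes of level $i$ in $H$ are reference tops. In either case, (R1) and (R2) for the reference roads give $\mu(U)=O(r_i+w(H))$, with a constant independent of $K$. Choose $K$ so large that this forces $w(H)\ge r_i$.

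Now select disjoint witnesses greedily by decreasing radius. The selected ones satisfy $\sum r_i\le w(F\cap G)$. Every exit under consideration is within $21r_i$ of the center of a selected witness whose level $i$ is at least its own. Its ancestor of level $i$ is either $D$ or an inner node within $24r_i$ of that center. By Lemma 1(ii) and (∗), the exits assigned to this witness have total size $O(r_i)$.

These exits therefore have total size $O(w(F\cap G))$. Zones are disjoint, so the claim follows. ∎

### 2.2 Finding the roads

The idea is to wear down a minimum spanning tree one scale at a time. Each place where it fails to look like a single path is paid for by a loss of length.

**Proof of Lemma 1.** We maintain a continuous tree $X_i$, a 1-Lipschitz map from it to $\ell_\infty^n$, and an *anchor* in it for each $q\in Q$. For $i\le0$, let $X_i$ be a minimum spanning tree of $Q$, with each $q$ as its own anchor and the points of $Q$ as *marks*. Phase $i=1,\dots,j$ has two steps.

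1. *Trim.* Keep the points from which paths of length $r_i$ leave in two different directions. If there are none, keep the midpoint of a longest path. Move each anchor to the nearest kept point, a distance of at most $r_i$. Mark the leaves and branch points, or the single remaining point.
2. *Shortcut.* Suppose two anchors have images within $10r_i$, and the path between them contains an open segment of length $20r_i$ with no mark of this phase. Join the anchors by an edge of length $10r_i$ and delete the segment. Move the anchors in the segment to its nearer end, and mark the ends of the edge and of the segment. Repeat while possible.

Marked points are not deleted in Step 2. So in that step an anchor moves at most once and a pair is joined at most once. After phase $i$, the image of the anchor of $q$ is within $12r_i$ of $q$.

Let $\Delta_i$ be the decrease in length during phase $i$, and let $n_i$ be its number of marks. Each leaf after trimming accounts for a decrease of $r_i$, and each shortcut for $10r_i$. Thus $n_i=O(1+\Delta_i/r_i)$, and the phase removes length at most $2\Delta_i$. Since $\sum\Delta_i\le\mu(Q)$ and $|Q|\le1+\mu(Q)$,
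$$\sum_{i\le j}r_in_i=O(r_j+\mu(Q)).\tag{1}$$

For each $a\in G$, fix a close descendant $a^*$ as in the hypothesis and a point $q(a)\in Q$ within $r(a^*)/10$ of it. If $a$ is a net node located in $Q$, use $a$ and its location.

Let $a$ have level $i-1<j$, and put $X'=X_{i-P-2}$. Let $\sigma(a)$ be the closed ball of radius $50r_i$ in $X'$ about the anchor of $q(a)$. Call $a$ *good* if, in phases $i-P-2,\dots,i$, no point of $\sigma(a)$ is marked or removed. All other nodes, including those of level $j$, will be the tops.

*Counting the tops.* If $\sigma(a)$ receives no mark, it is either untouched or removed entirely, because a partial removal leaves a mark at its boundary.

Consider the tops $a$ of level $i-1$ for which $a^*$ has a given size $r^*$. There are at most $P+1$ choices of $r^*$. The nodes $a^*$ are distinct and more than $r^*$ apart, and the image of the anchor of $q(a)$ in $X'$ is within $0.12r^*$ of $a^*$. So the balls of radius $r^*/4$ in $X'$ about these anchors are disjoint. If there are at least two, each has length at least $r^*/4$.

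Each of these balls is removed or lies within $51r_i$ of a mark. The marks include all leaves and branch points of $X'$, so the points within $51r_i$ of them have total length $O(r_i)$ per mark. Summing over levels and using (1) bounds the total size of these tops by $O(r_j+\mu(Q))$. For level $j$, use the same disjoint balls in $X_{j-P-1}$, whose length is at most $\mu(Q)$.

*Forming the roads.* Put each good node on the road of its parent. For a good node $a$ of level $i-1$, let $\hat a$ be the center of $\sigma(a)$. Its image is within $4r(a)$ of $a$. The set $\sigma(a)$ is a path, and it is the ball of radius $50r_i$ about $\hat a$ in each of $X_{i-P-2},\dots,X_i$. Since Step 2 has terminated, we have:

(∗∗) Every anchor of $X_i$ whose image is within $10r_i$ of that of $\hat a$ lies on $\sigma(a)$, within $20r_i$ of $\hat a$.

For a top $b$ with good children, set $\hat b=\hat a_0$ for one such child $a_0$. Now let $a$ be any good node, with parent $b$ of level $i$. Then $\hat b$ is an anchor of $X_i$ with image within $4r_i$ of $b$. By (∗∗), it lies on $\sigma(a)$ within $20r_i$ of $\hat a$. If $b$ is also good, it follows that $\sigma(a)\subseteq\sigma(b)$.

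Consequently, all the points $\hat a$ of a road with top $b$ lie in $X_i$ within $21r_i$ of $\hat b$, where $i$ is the level of $b$. They therefore lie on $\sigma(a_0)$. Take $\gamma$ to be the image of this path, parametrized by length.

An inner node of level $i-1$ is within $12r_{i-P-2}$ of the image of its anchor, which gives (i). For (ii), inner nodes of level $i-1$ in a ball of radius $24r_{i-1}$ have anchors at least $r_{i-1}/2$ apart. By (∗∗), these anchors lie on one path of length $40r_i$. ∎

## 3 Choosing the orderings

For every $x$ and $k$, use Garg's algorithm [Gar05] to fix a $k$-vertex tree through $x$ of weight at most $2\,\mathrm{OPT}(x,k)$. Let $g(x,r)$ be the largest $k$ whose tree weighs at most $r$, and call that tree $S(x,r)$. Any tree through $x$ of weight at most $r/2$ has at most $g(x,r)$ vertices. Define the *richness* of $x$ up to scale $r$ by
$$\rho(x,r)=\inf_{0<s\le r}g(x,s)/s.$$

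We need three lemmas. The second supplies one ordering, in which no vertex comes before a much richer neighbor. The third supplies the other fourteen, whose prefixes collect a constant fraction of any quota.

**Lemma 2** *For $\theta,\ell>0$, a tree of weight at most $\ell$ has fewer than $8\theta\ell$ vertices $y$ with $\rho(y,4\ell)<\theta$.*

**Lemma 3** *One can find in polynomial time an ordering in which $\rho(x,d(x,y))\ge\rho(y,d(x,y))/48$ whenever $x$ precedes $y$.*

**Lemma 4** *One can find in polynomial time 14 orderings with the following property. Whenever $g(v,r)\ge2$, one can find a vertex $h$, positive numbers $s\le100r$ and $\lambda\ge g(v,r)/(2s)$, and a set $W\subseteq B(v,5000r)$ such that*
$$|W|\ge\lambda s/16,\qquad\mu(W)=O(|W|/\lambda),$$
*and $W=Y\cap B(h,3s)=Y\cap B(h,6s)$ for a prefix $Y$ of one of the orderings.*

**Proof of Lemma 2.** Place the vertices in tour order on a circle of length $2\ell$. Each $y$ in question has an $s\le4\ell$ with $g(y,s)<\theta s$. The arc of length $s/2$ centered at $y$ then holds fewer than $\theta s$ vertices. A minimal subfamily of these arcs with the same union covers no point three times, so its values of $s$ sum to at most $8\ell$. ∎

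**Proof of Lemma 3.** Require $y$ to precede $x$ whenever the stated inequality fails. We show that these requirements have no cycle.

Suppose $x_0,x_1,\dots,x_q=x_0$ is one. With $d_j=d(x_{j-1},x_j)$ and $\theta_j=\rho(x_j,d_j)$, this means $\rho(x_{j-1},d_j)<\theta_j/48$ for all $j$. Rotate so that $\theta=\theta_1$ is the smallest. There is an $s\le d_1$ with $g(x_0,s)<\theta s/48$.

Let $x_a$ be the last vertex farther than $s/8$ from $x_0$. If $d_{a+1}\ge s/8$, joining $S(x_{a+1},s/8)$ to $x_0$ shows that $g(x_0,s)\ge\theta s/8$, a contradiction.

Otherwise, grow a tree from $x_a$. For $j=a+1,\dots,q$, let $\delta_j\le d_j\le s/4$ be the distance from $x_j$ to the vertices of the current tree. If $\delta_j>0$, attach $x_j$ and add $S(x_j,\delta_j/2)$. This adds at least $\theta\delta_j/2$ new vertices.

Put $L=\sum\delta_j$. The tree weighs at most $3L/2$, has at least $\theta L/2$ vertices, and lies in $B(x_0,s/4)$. It contains $x_a$ and $x_0$, so $L>s/12$. Cut its tour into at most $24L/s$ paths of length at most $s/4$. One of them has at least $\theta s/48$ vertices. Joining it to $x_0$ again contradicts the choice of $s$. ∎

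**Proof of Lemma 4.** *Centers.* Use the scales $s=1,100,100^2,\dots$, up to the first that exceeds $2\mu(V)$. Call $x$ *maximal* at scale $s$ if $g(x,s)\ge2$ and $g(y,s)\le400g(x,s)$ for all $y\in B(x,20s)$. At each scale, scan the maximal vertices by decreasing $g(\cdot,s)$, keeping those farther than $20s$ from all kept ones. A kept vertex, together with its scale, is a *center*.

Suppose $g(x,s)\ge2$ and $x$ is not maximal. Cutting the tour of the offending tree into 400 paths gives an $x'\in B(x,21s)$ with $g(x',s/100)\ge g(x,s)$. This cannot happen at $s=1$. Start from $v$ at the first scale that is at least $r$ (or at the last scale), and descend in this way. We find a center $h$ of scale $s\le100r$ with $d(v,h)\le4200r$ and $g(h,s)\ge g(v,r)$.

The *density* of a center $h$ of scale $s$ is the power of two $\lambda$ with $\lambda s\le g(h,s)<2\lambda s$. Divide the centers into 14 groups by $\log_2\lambda\bmod14$. We construct one ordering for each group and a set $W_h$ for each center.

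*Strands.* Let $S_h$ be the set of vertices $x$ of $S(h,s)$ with $\rho(x,4s)\ge\lambda/16$. By Lemma 2, $|S_h|\ge\lambda s/2$. Treat each density $\lambda$ separately, taking its centers by decreasing scale. We maintain circles, called *strands*, that carry vertices. Each vertex is *owned* by at most one strand. For a center $h$ of scale $s$:

1. If some strand has an arc of length $s$, centered at a vertex of $S_h$, on which it owns at least $\lambda s/16$ vertices, let $Z_h$ be those vertices. We say that $h$ *uses* this arc.
2. Otherwise create a strand of length $2s$ carrying $S_h$ in tour order, and give it ownership of $S_h$. Set $Z_h=S_h$. Here $h$ uses the whole strand.

In both cases $Z_h\subseteq B(h,2s)$ and $|Z_h|\ge\lambda s/16$, and every $x\in Z_h$ has $\rho(x,s)\ge\lambda/16$.

A strand of scale $s$ still owns at least $\lambda s/4$ vertices at the end. To see this, note that when it loses $x$ to a center of scale $s'$, it owns fewer than $\lambda s'/16$ vertices on the arc of length $s'$ centered at $x$. Select such arcs in time order, skipping each $x$ already covered. Their lengths do not increase, so their middle halves are disjoint, and their total length is at most $4s$. Ownership is never regained, so at most $\lambda s/4$ vertices are lost.

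*Components.* Call two centers $h,h'$ of a group *adjacent* if $d(Z_h,Z_{h'})$ is at most 12 times the smaller of their scales. The *component* of a center $h$ of scale $s$ is its connected component among the centers of scale at most $s$. Let $W_h$ be the union of the sets $Z_{h'}$ over this component.

By induction on $s$, the component has no other center of scale $s$, and $W_h\subseteq B(h,3s)$. Indeed, a component of smaller centers has diameter at most $0.06s$. If it is adjacent to a center $h^\circ$ of scale at least $s$, all its vertices are within $s/5$ of $Z_{h^\circ}$. The sets of distinct centers of scale $s$ are more than $16s$ apart, so they cannot be connected.

*The ordering.* Give each vertex $x$ a key equal to the sum of the scales of the centers $h$ of the group with $x\in W_h$. There is at most one such center per scale. Sort by decreasing key.

Let $h$ have scale $s$ and let $y\in B(h,6s)\setminus W_h$. Suppose $y\in W_{h'}$, where $h'$ has scale at least $s$. Then $y$ is within $s/5$ of $Z_{h^\circ}$ for some $h^\circ$ of scale at least $s$ in the component of $h'$. This $h^\circ$ is equal or adjacent to $h$. Therefore $W_h\subseteq W_{h'}$, and $h'$ has scale greater than $s$.

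So every $x\in W_h$ has a key exceeding that of $y$ by at least $s-s/99$. The shortest prefix containing $W_h$ is the required $Y$.

*The weight.* Let $h'\ne h$ be in the component of $h$, with scale $s'$ and density $\lambda'$. Its own component is adjacent to a larger center $h^+$ in the component of $h$, of density $\lambda^+$. So some $x\in Z_{h^+}$ is within $15s'$ of $h'$. By maximality,
$$\lambda^+s'/16\le g(x,s')\le400g(h',s')<800\lambda's'.$$
Thus $\lambda^+<2^{14}\lambda'$, which within a group means $\lambda^+\le\lambda'$. By induction, every density in the component is at least the density $\lambda$ of $h$.

On each strand, split the union of the arcs used by the component into connected pieces. For each piece take a largest center $h'$ using it. Unless $h'=h$, link $Z_{h'}$ to $Z_{h^+}$. The link costs at most $17s'$, and the piece has length at least $s'$. Links lead to larger scales, so the result is connected. It remains to bound the total length of the pieces.

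Fix a density $\lambda'$. If a strand of scale at most $s$ is used, then its creator is in the component. The vertices it owns at the end therefore lie in $W_h$. Such strands have total length at most $8|W_h|/\lambda'$.

On the larger strands, take a minimal family of used arcs with the same union. The arc of $h'$ has length at most $16|Z_{h'}|/\lambda'$. A vertex is counted for at most two arcs, since from scale $s$ onward only one larger strand can own it. These arcs total at most $32|W_h|/\lambda'$. Summing over the powers of two $\lambda'\ge\lambda$ gives $\mu(W_h)=O(|W_h|/\lambda)$. ∎

## 4 The three trees

We build three hierarchies, indexed by $\tau=1,2,3$, on the 15 orderings of Section 3. They are built together from the bottom up, and $T_\tau$ is the tree that Theorem 3 gives for hierarchy $\tau$. It remains to specify the free levels. Those with $i\equiv16\pmod{17}$ are *supply levels*, and those with $i\equiv0$ are *quota levels*.

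At a free level $i$ put $u=r_i/4$. Let $\ell=u/200000$ at a supply level and $\ell=\delta r_i$ at a quota level, where $\delta$ is a small constant fixed in Lemma 6. Scan $V$ by decreasing $g(\cdot,\ell)$, and keep each vertex farther than $u$ from all kept ones. These are the *hubs*, taken in that order. Every $v$ is within $u$ of a hub $h$ with $g(h,\ell)\ge g(v,\ell)$. Also, every vertex is within $u/80$ of its ancestor of level $i-1$.

**Algorithm Three-Trees:** In hierarchy $\tau$, a node of level $i-1$ chooses its parent as follows. Hubs that receive no child are discarded.

1. At a supply level, it chooses the hub within $\tau u/10$ if there is one, and otherwise the first hub within $2u$.
2. At a quota level, let $h^+$ be the first hub within $2u$ of a hub $h$. Going through the hubs in order, give $h$ a color from the two values supplied by Lemma 6, different from the color of $h^+$ unless $h^+=h$. A node chooses the hub of color $\tau$ within $u/4$ if there is one, and otherwise the first hub of color $\tau$ within $3u$. If neither exists, it gets a parent at its own location.

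Stop one level above the first quota level with $\ell\ge2\mu(V)$. That last level has a single node.

**Lemma 5** *Let $x\in V$ and $1\le r\le r_I$. For at least two values of $\tau$ one can find, using only levels of size at most $r$, a set $W\subseteq B(x,r/2)$ and a number $N\ge1$ such that*
$$|W|=\Omega(Nr\rho(x,r)),\qquad\mu(W\cup\{x\})=O(Nr),$$
*and $W$ splits into $O(N)$ parts $A$ with $T_\tau[A\cup\{x\}]=O(r)$. The constants do not depend on $\delta$.*

**Lemma 6** *For a suitable constant $\delta$ the following holds. Given a hub $h$ of a quota level $i$, one can find two values of $\tau$, using only lower levels, with this property. If $B(h,u/5)$ lies below one node of level $i$ in hierarchy $\tau$, then $T_\tau$ has a subtree through $h$ of weight $O(r_i)$ with at least $g(h,\ell)$ vertices.*

**Proof of Theorem 1.** Let $k\ge2$, and let $i$ be the first quota level with $\ell\ge2\,\mathrm{OPT}(v,k)$. Then $r_i=O(\mathrm{OPT}(v,k))$, and some hub $h_1$ within $u$ of $v$ has $g(h_1,\ell)\ge k$.

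If no hub is within $u/2$ of $v$, put $h^*=h_1$. Otherwise there is exactly one such hub $h_0$, and we put $h^*=h_0^+$. In both cases $h^*$ is no later than $h_1$. Let $\tau$ be its color.

In hierarchy $\tau$, the ancestor of $v$ at level $i-1$ is within $3u$ of $h^*$. The only hub that can be within $u/4$ of it is $h_0$, which has color $\tau$ only if $h_0=h^*$. So its parent is a hub $h$ of color $\tau$ that is no later than $h^*$, and $g(h,\ell)\ge k$.

All of $B(h,u/5)$ lies below this parent. Lemma 6 gives a subtree through $h$ with at least $k$ vertices, and Theorem 3(a) connects $v$ to it at cost $O(r_i)$. Delete leaves other than $v$ until $k$ vertices remain.

For the total weight, apply Theorem 3 with $Y=V$ and $s$ the diameter. By part (a), each of the resulting parts can be joined to a fixed vertex at cost $O(s)$. Finally, the numbers of levels and scales are polynomial in the input length, and each takes polynomial time. ∎

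**Proof of Lemma 5.** Let $i$ be the highest supply level with $r_i\le r/2$, so that $\ell=\Theta(r)$. At most one hub is within $u/2$ of $x$. Hence for at least two values of $\tau$, no hub has distance from $x$ strictly between $\tau u/10-u/20$ and $\tau u/10+u/20$. Fix such a $\tau$.

If some hub is within $\tau u/10-u/20$ of $x$, put $x'=x$. Otherwise let $x'$ be the hub above $x$. In that case it was chosen as the first hub within $2u$ of the ancestor of $x$. In both cases $g(x',\ell)\ge g(x,\ell)$, the ball $B(x',u/40)$ is contained in $B(x,r_i)$, and this ball lies with $x$ below one node of level $i$.

If $g(x,\ell)=1$, take $W=\{x\}$ and $N=1$. Otherwise apply Lemma 4 to $x'$ and $\ell$. It gives $W\subseteq B(x',u/40)$, and we set $N=16|W|/(\lambda s)$. Then
$$|W|\ge Ng(x,\ell)/32\ge N\ell\rho(x,r)/32,\qquad\mu(W)=O(Ns).$$
Theorem 3(b) splits $W$ into $O(N)$ parts, and Theorem 3(a) connects each of them to $x$. ∎

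The last lemma is where the quota is met exactly. We follow the ordering of Lemma 3 until it either finishes the target tree or becomes expensive. If it becomes expensive, it has visited many rich places, and those make up the shortfall.

**Proof of Lemma 6.** We may assume $\ell\ge1$, since otherwise $g(h,\ell)=1$. It suffices to find one suitable $\tau$ in any given pair, because the three pairs then yield at least two values. Fix a pair. Every application of Lemma 5 succeeds for at least one of its members.

Let $S$ be the vertex set of $S(h,\ell)$. We will choose a large constant $J$, and then a large constant $L$. For $1\le j\le J$, put $R_j=8^j\ell$ and call $B(h,2R_j)\setminus B(h,R_j)$ *shell $j$*. Set $\delta=1/(40\cdot8^J)$, so that $2R_J=u/5$.

If a prefix $Y$ of the ordering of Lemma 3 misses some shell, let $Z(Y)=Y\cap B(h,R_j)$, where $j$ is the last shell it misses. Take the shortest prefix $Y$ that contains $S$, or meets every shell, or has $\mu(Z(Y))>L\ell$.

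Let $Y^-$ be $Y$ without its last vertex. Let $Z$ be $Z(Y^-)$, together with that last vertex if it lies in $B(h,2R_J)$. The missed shell lets us apply Theorem 3(b) to $Z(Y^-)$. With part (a), this gives $T_\tau[Z\cup\{h\}]=O(r_i)$ under the hypothesis of the lemma.

The set $Z$ contains $S\cap Y$. Let $\Delta=|S\setminus Y|$, and assume $\Delta>0$. It remains to collect $\Delta$ vertices outside $S$ at cost $O(r_i)$.

By Lemma 2, some $y\in S\setminus Y$ has $\rho(y,4\ell)\ge\Delta/(8\ell)$. Also $g(y,s)\ge\Delta$ for $s\ge2\ell$, so $\rho(y,r)\ge\Delta/\max(8\ell,r)$ for all $r$. Every $x\in Y$ precedes $y$. Lemma 3 therefore gives
$$\rho(x,d(x,S))\ge\frac{\Delta}{144R_j}\qquad\text{for all }x\in(Y\setminus S)\cap B(h,2R_j).\tag{2}$$

*Case 1: $Y$ meets every shell.* Choose $x_j\in Y$ in shell $j$, and apply Lemma 5 with $r=R_j/2\le d(x_j,S)$. The resulting sets are disjoint from each other and from $S$. By (2), each has a part with $\Omega(\Delta)$ vertices. One member $\tau$ of the pair succeeds for at least $J/2$ shells. For $J$ large, its parts contain at least $\Delta$ vertices. Each is connected to $h$ through $x_j$ at cost $O(r_i)$.

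*Case 2: $Y$ misses a shell and $\mu(Z(Y))>L\ell$.* The last missed shell can only move inward as the prefix grows, so $Z(Y)\subseteq Z$. Put $\theta=\Delta/(144R_J)$.

Start with $A=S$. While some $x\in Z(Y)$ is outside $A$, apply Lemma 5 with $r_x=d(x,A)\le d(x,S)\le R_J$. Let $W_x$ and $N_x$ be the result, and add $x$ and $W_x$ to $A$. The sets $W_x$ are disjoint from each other and from $S$. By (2), $|W_x|=\Omega(\theta N_xr_x)$. At the end $Z(Y)\subseteq A$, so
$$L\ell<\mu(Z(Y))=O\Big(\ell+\sum_xN_xr_x\Big).$$

For $L$ large, one member $\tau$ of the pair accounts for $\Omega(L\ell)$ of this sum. Its sets contain $\Omega(\theta L\ell)=\Omega(L\Delta/8^J)$ vertices, which is at least $\Delta$ for $L$ large.

Each of their parts can be attached to $Z$ in $T_\tau$ at cost $O(r_x)$, and together the parts supply $\Omega(\theta)$ vertices per unit of this cost. Take them in decreasing order of vertices per unit cost until $\Delta$ vertices are collected. The total cost is $O(\Delta/\theta+R_J)=O(r_i)$.

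In both cases the choice of $\tau$ uses only levels of size at most $R_J<r_i$. ∎

## 5 Extensions

### 5.1 Quota-driven salesmen

Suppose each city $x$ has a non-negative integer demand $w_x$. Replace it by $nw_x+1$ copies at a tiny mutual distance $\eta$, and replace a quota $R$ by $nR+1$. A nonempty set of cities meets the old quota exactly when its copies meet the new one.

For $\eta$ small, the copies of a city share an ancestor of size $O(\eta)$. By Theorem 3(a) they then form a subtree of each $T_\tau$. Contracting these subtrees gives three spanning trees of the cities, and doubling a subtree gives a tour.

**Theorem 4** *Given a finite metric space with non-negative integer demands, one can find three spanning trees such that, for every start and every feasible quota, one of them carries a constant-factor approximate quota tour. The time is polynomial in the input length and the total demand.*

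### 5.2 Latency from every start

The union of the three trees of Theorem 1 has fewer than $3n$ edges and weight $O(\mu(V))$. From any start $v$, apply the doubling method of [BCC+94]. For $j=0,1,\dots$, tour the subtree for the largest $k$ with $\mathrm{OPT}(v,k)\le2^j$. This walk reaches its $k$th vertex within distance $O(\mathrm{OPT}(v,k))$, for all $k$ at once. So one sparse, light network carries a constant-factor approximate minimum latency tour from every vertex.

## 6 A hard example for a single tree

In the example, small quotas force the tree to go the long way around a circle, while a large quota needs the short way.

**Proof of Theorem 2.** Let $x_j=(1+\frac1{3\alpha})^j-1$, and let $m=O(\alpha\log\alpha)$ be the first index with $x_m>2\alpha$. On a circle of length $1+x_m$, place a cluster $C_j$ of $2^j$ points at position $x_j$, for $0\le j\le m$. There are $n=2^{m+1}-1$ points. The distance between distinct points is their arc distance plus $\eta=1/(3\alpha n)$.

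Suppose a spanning tree $T$ achieves ratio $\alpha$. Following shortest arcs along its edges, lift $T$ to the real line. A vertex of $C_j$ receives a coordinate $x_j+(1+x_m)q$ for an integer $q$, which we call its *sheet*. Distances in $T$ are at least the differences of these coordinates.

Let $v\in C_j$ with $j<m$. Then
$$\mathrm{OPT}(v,2^{j+1})\le x_{j+1}-x_j+n\eta\le\frac{2(1+x_j)}{3\alpha}.$$
The clusters $C_0,\dots,C_j$ have only $2^{j+1}-1$ points. So $T$ joins $v$ to a later cluster by a path of length less than $1+x_j$. A vertex of a later cluster on a different sheet is at least $1+x_j$ away. Hence $v$ shares its sheet with a vertex of a later cluster.

For $v\in C_m$, the quota $2^m$ is met by a subtree of weight at most $\alpha n\eta=1/3$. All other clusters are more than $1/2$ away, so this subtree spans $C_m$. Thus $C_m$ lies on one sheet, and therefore so does every vertex.

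Finally, let $v\in C_0$. Going the short way around gives $\mathrm{OPT}(v,2^m)\le2$. But a subtree of $T$ that meets this quota must reach $C_m$, at distance at least $x_m>2\alpha$. This is a contradiction. ∎

## 7 Open questions

The number of trees needed for a constant ratio is two or three, and we do not know which. Our proof needs the third tree because a root must reach a good hub in a tree where that hub can also make up its shortfall.

We also leave open the best ratio for a single tree, and whether Theorem 1 holds when the trees must be subgraphs of a given graph.
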